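# Temporal Difference Learning with Exponentially Ill-Conditioned Features Needs Nearly Quadratic Memory or Superpolynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a superpolynomial memory–sample tradeoff for on-policy evaluation with $n$ Gaussian features and noise-free linear rewards. The feature covariance has condition number at most $\kappa$, where $\log_2\kappa\ge n^6$, and memory is counted in words of $\log_2\kappa$ bits. LSTD solves these problems with $O(n^2)$ words and $O(n)$ transitions. For large $n$ and $\log_2 n\le k\le\sqrt n$, every algorithm with $cn^2/k^3$ words needs more than $2^k$ transitions, in the worst case, to improve on the zero predictor by one percent. The same bound holds for noiseless linear regression.

## 1. Preconditioned TD Algorithms with Bounded Memory

Yao, Bhatnagar and Szepesvári (2009) place TD, the Fixed-point Kalman Filter (Choi & Van Roy, 2006) and Newton TD in the single class

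$$\theta_{t+1}=\theta_t+\alpha_tP_t^{-1}\delta_t\phi_t,\qquad \delta_t=r_t+\gamma\theta_t^T\phi_{t+1}-\theta_t^T\phi_t. \tag{1}$$

They compare it with methods that precondition the residual, such as LSTD (Bradtke & Barto, 1996). Every method in their comparison except TD costs $O(n^2)$. A full preconditioner is attractive because it makes learning insensitive to the basis in which the features are written. Later work seeks this benefit from low-rank matrices (Gehring et al., 2016; Pan et al., 2017).

This paper asks whether any algorithm can get that benefit from a much smaller memory and polynomially more data. The answer is no, even if the polynomial may involve the logarithm of the condition number. Table 1 summarizes the result.

*Table 1.* Worst-case cost on the problems of Theorem 1, where $\log_2\kappa\ge n^6$. We take $s\le n/\log^4n$ and $n\le w\le n^2/\log^4 n$.

| Alg | Preconditioner | Words | Transitions |
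|---|---|---|---|
| LSTD | Full | $O(n^2)$ | $O(n)$ |
| (1) | Identity or diagonal | $O(n)$ | $2^{\Omega(n^{1/3})}$ |
| (1) | Diagonal plus rank $s$ | $O(ns)$ | $2^{\Omega((n/s)^{1/3})}$ |
| Any | Any or none | $w$ | $2^{\Omega((n^2/w)^{1/3})}$ |

Over the binary field, Raz (2016) proved that learning a linear function needs quadratic memory or exponentially many samples, as conjectured by Steinhardt et al. (2016). Much less is known over the reals, where gradient methods make progress with linear memory.

For isotropic Gaussian regression to accuracy $\epsilon$ with subquadratic memory, Sharan et al. (2019) proved a bound of $\Omega(n\log\log(1/\epsilon))$ samples. OpenAI (2026) raised it to $\Omega(n\log(1/\epsilon))$. Dagan et al. (2019) proved quadratic memory bounds for a given finite stream of equations.

Stronger tradeoffs are known for convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024; Yu & Blanchard, 2026). Those concern an oracle that sees each query and chooses its reply. We know of no earlier published superpolynomial sample bound for real linear regression at nearly quadratic memory.

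The use of nested scales, each multiplying the time needed, is taken from Blanchard (2024). The new difficulty is that our learner makes no queries, and every sample carries information about all scales.

## 2. The Lower Bound

We use two assumptions.

**(A1)** The state is the feature vector $\phi_t\in\mathbb R^n$. Successive states are independent with law $N(0,D)$, where $D$ is unknown, $1\le\|D\|\le 9$, and $D$ has condition number at most $\kappa$. The reward is $r_t=\phi_t^T\theta^*$, with $E[r_t^2]=1$.

**(A2)** The algorithm has at most $\kappa^w$ memory states, that is, $w$ words. It reads each pair $(\phi_t,r_t)$ once, exactly, and updates its state by an arbitrary measurable rule, which may be randomized and depend on $t$. Its final state determines a predictor $\hat V$, which need not be linear.

Under (A1) the chain mixes in one step, and the value function is $V(\phi)=\phi^T\theta^*$ for every $\gamma\in[0,1)$. The zero predictor has mean squared error one. The problem is also exactly noiseless Gaussian linear regression.

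The predictions of LSTD do not depend on the basis, so it can be analyzed with $D=I$. There its empirical matrix and vector have errors $O(\sqrt{n/t})$, and $O(n)$ transitions give any fixed accuracy. In the original basis, arithmetic with $O(\log\kappa)$ bits suffices. Thus a parameter vector takes $O(n)$ words and LSTD takes $O(n^2)$. (A2) covers every finite-precision implementation of (1) that uses $w$ words, and it places no limit on computation.

**Theorem 1** (Memory–sample tradeoff)**.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\log_2\kappa\ge n^6$, and let $k$ be an integer with $\log_2n\le k\le\sqrt n$. There is a distribution over problems satisfying (A1) such that every algorithm satisfying (A2) with $w\le cn^2/k^3$, after at most $2^k$ transitions, has*

$$\Pr\big(E_\phi[(\hat V(\phi)-V(\phi))^2]\le0.99\big)\le e^{-cn}.$$

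In particular, no algorithm with $o(n^2/\log^3n)$ words has sample complexity polynomial in $n$ and $\log\kappa$. Our proof needs the large condition number. It does not address the conjecture of Sharan et al. (2019) for $\kappa=\mathrm{poly}(n)$, and we do not claim that the exponents $6$ and $3$ are optimal.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Frobenius norm, and $\|\cdot\|_*$ for the largest absolute row sum. Balls are Frobenius balls. The letter $C$ denotes an absolute constant, and $\Lambda$ a quantity bounded by $n^{Cn^2}$. Both may change from line to line, and $n$ is always sufficiently large. A unit ball of dimension at most $n^2$ has volume between $1/\Lambda$ and $6$.

For the construction, fix an odd $p\ge101$ and an integer $\ell\ge1$, and let

$$m=40(p+1),\quad n=p+2m(\ell+1),\quad d_j=n-2mj,\quad 0<\varepsilon\le2^{-n^5}.$$

For a square matrix $F$ and a *key* $K$ with $2m$ columns, define

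$$\mathcal E_K(F)=\begin{pmatrix}I_{2m}&0\\K&\varepsilon F\end{pmatrix}.$$

Applied to a standard Gaussian vector, this matrix gives $(z,Kz+\varepsilon u)$ with $u\sim N(0,FF^T)$. So $u$ is hidden behind the mask $Kz$. Let $K_1,\dots,K_{\ell+1}$ be independent, with $K_j$ uniform on the unit ball of $\mathbb R^{d_j\times2m}$, and put $\mathcal E^j=\mathcal E_{K_1}\circ\dots\circ\mathcal E_{K_j}$.

**Theorem 2** (Nested masks)**.** *Let an algorithm with $S\le\varepsilon^{-pm/2800}$ states read the vectors $\mathcal E^{\ell+1}(F_0)g_t$, $1\le t\le2^\ell$, where the $g_t$ are independent standard Gaussians. For any two $p\times p$ matrices $F_0$ of operator norm at most one, the laws of the final state, averaged over the keys, are within $2^{-n}$ in total variation.*

*Proof of Theorem 1 from Theorem 2.* Take $\ell=k+1$, $\varepsilon=\kappa^{-1/(4k)}$, and the largest odd $p$ for which the construction fits in dimension $n$. Then $p\ge n/(100k)$. Unused coordinates are filled with independent standard Gaussians, which an algorithm can generate itself, so we ignore them.

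Let $\phi_t=Fg_t$ with $F=\mathcal E^{\ell+1}(\mathrm{diag}(1,\dots,1,\varepsilon))$, and let $r_t$ be the last coordinate of $g_t$. We have $1\le\|F\|\le3$, and block inversion gives $\|F^{-1}\|\le(3/\varepsilon)^{\ell+2}$. Hence (A1) holds.

We turn a learner into a test between $F_0=\mathrm{diag}(1,\dots,1,0)$ and $F_0=I$. On reading $x_t$, the test draws $r_t\sim N(0,1)$ and forms $\phi_t$ by adding $\varepsilon^{\ell+2}r_t$ to the last coordinate of $x_t$. In the first case this produces exactly the problem above. In the second case, $r_t$ given $\phi_t$ is Gaussian with variance $1/(1+\varepsilon^2)$. Every predictor then has $E\min\{(\hat V(\phi_t)-r_t)^2,100\}\ge0.999$.

The test runs the learner for $2^k$ steps. In each of the next $2^k$ steps it flips a coin with bias $\min\{(\hat V(\phi_t)-r_t)^2,100\}/100$. It accepts if the fraction of heads is at most $0.00995$. By Hoeffding's inequality, it accepts with probability $e^{-\Omega(n)}$ in the second case. In the first case it accepts with probability $1-e^{-\Omega(n)}$ whenever $\hat V$ has error at most $0.99$.

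The test has at most $\kappa^w(2^k+1)$ states, which is below $\varepsilon^{-pm/2800}$ for small $c$. Theorem 2 gives the claim. $\square$

We prove Theorem 2 by doubling. Suppose that the algorithm's transition matrix over a window is a signed average of functions of $p$ vectors. Two windows then need $2p$ vectors. Section 3 shows that the result depends on whatever lies behind the next mask only through Fourier frequencies of rank at most $p$. Section 4 converts this back into a signed average over $p$ vectors, with weights that do not depend on the earlier weights. Each mask therefore doubles the length of the window.

## 3. The Masking Lemma

Put $\rho=2p+1$, $\tau=\sqrt\varepsilon$ and $\nu=\tau^{pm/700}$. Call a square matrix *expanding* if all its singular values are at least one. Call a random $a\times m$ matrix $W$, with $a\le\rho$, *regular* if $|W|\le2$ and

$$\Pr(|T(W-W_0)|<1)\le2|\det T|^{-3m/4}$$

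for every expanding $T$ and every $W_0$. Covering a ball by smaller balls gives

$$\Pr(|T(W-W_0)|\le t)\le2(4t+1)^{am}|\det T|^{-3m/4}. \tag{2}$$

The first lemma is a continuous version of the decomposition into dense sources used by Göös et al. (2016).

**Lemma 1** (Regular pieces)**.** *Let $f:\mathbb R^{a\times m}\to[0,1]$ be measurable and vanish outside the unit ball, and let $0<t<1$. Then $f$ is the sum of its restrictions to finitely many disjoint sets: a remainder of integral at most $t$, and pieces $f_i$. After normalization, $f_i$ is the density of $W_i+T_i^{-1}W$, where $W_i$ is its mean, $W$ is regular, $T_i$ is expanding, and $|\det T_i|^{m/4}\le12/t$. The decomposition can be chosen measurably in any parameters of $f$.*

*Proof.* Suppose $\int f>t$. For expanding $T$, give the cell $\{W:|T(W-W_0)|<1\}$ the score $|\det T|^{3m/4}\int_{\rm cell}f$. The supremum of the scores exceeds $t$, and each score is at most $6|\det T|^{-m/4}$.

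From a fixed countable dense list of cells, take the first whose score exceeds half the supremum. It satisfies the determinant bound. Comparing it with cells of shape $T'T$, for expanding $T'$, shows that the restriction of $f$ to it is regular after centering and rescaling. Remove this piece and repeat. Each piece has integral at least $(t/2)(t/12)^3$, so the process ends. $\square$

The next lemma is an energy estimate in the manner of Falconer (1985). It plays the role of the inner-product extractor of Chor and Goldreich (1988).

**Lemma 2** (Smooth products)**.** *Let $W\in\mathbb R^{a\times m}$ and $W'\in\mathbb R^{b\times m}$ be independent and regular. Given $W$, the matrix $WW'^T$ almost surely has a density $q$, and $E\int q^2\le\Lambda$ and $E\int|\nabla q|\le\Lambda$.*

*Proof.* Fix a frequency $\Xi\in\mathbb R^{a\times b}$. Let $T=(I+\Xi\Xi^T)^{1/2}$ and $T'=(I+\Xi^T\Xi)^{1/2}$, and let $\Delta$ be their common determinant. Put $\chi(Y)=E[e^{|W'|^2/2}e^{i\langle Y,W'\rangle}]$.

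For a standard Gaussian matrix $G$, the conditional characteristic function is $\hat q(\Xi)=E_G\,\chi(\Xi^TW+G)$. Therefore

$$E|\hat q(\Xi)|^2\le\int|\chi(Y)|^2\,E\,e^{-|Y-\Xi^TW|^2/2}\,dY.$$

We have $|T'^{-1}Y|\le|Y-\Xi^TW|+2$. Also, two values of $W$ with $|Y-\Xi^TW|\le t$ differ by at most $2t+4$ after multiplication by $T$. Splitting the exponent into two halves and using (2), we get

$$E\,e^{-|Y-\Xi^TW|^2/2}\le\Lambda\Delta^{-3m/4}e^{-|T'^{-1}Y|^2/8}.$$

For an independent copy $W''$ of $W'$, Gaussian integration and (2) give

$$\int|\chi(Y)|^2e^{-|T'^{-1}Y|^2/8}dY\le\Lambda\Delta^m\,E\,e^{-2|T'(W'-W'')|^2}\le\Lambda\Delta^{m/4}.$$

Thus $E|\hat q(\Xi)|^2\le\Lambda\Delta^{-m/2}$. Now $1+|\Xi|^2\le\Delta^2$. With $s=m/4-1$, the normalizing integral of the matrix $t$ distribution is

$$\int\Delta^{-2s}d\Xi=\pi^{ab/2}\prod_{j=0}^{b-1}\frac{\Gamma(s-(a+j)/2)}{\Gamma(s-j/2)}\le\Lambda.$$

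By Plancherel's theorem, $E\int(q^2+|\nabla q|^2)\le\Lambda$. Since $q$ vanishes outside the ball of radius $4$, Cauchy–Schwarz gives the bound on $E\int|\nabla q|$. $\square$

**Lemma 3** (Masking)**.** *Let $Z\in\mathbb R^{2m\times2p}$ consist of independent blocks $Z',Z''$, each uniform on the unit ball of $\mathbb R^{m\times2p}$. Let $h(Z,x)$, for $x\in\mathbb R^{\rho\times2p}$, be a measurable $S\times S$ matrix with $\|h\|_*\le1$ and $S\le\nu^{-1/2}$. Let $\omega$ be a signed measure on $\{|U|\le\tau\}$, of total variation at most one, whose Fourier transform vanishes at all matrices of rank at most $p$. Then*

$$\int_{|K|\le1}\Big\|\int E_Z\,h(Z,KZ+U)\,d\omega(U)\Big\|_*dK\le7\tau^{1/8}.$$

*Proof.* Fix one row of $h$, and call it $h$ again. Let $\mathcal K$ be the set of $K$ in the unit ball at which the inner integral has $\ell_1$ norm above $\tau^{1/8}$. It suffices to show that $\mathcal K$ has volume below $\nu$, since $S\nu\le\tau$. Suppose otherwise. We show that the average of this norm over $\mathcal K$ is at most $\Lambda\tau^{1/4}$, a contradiction. Write $KZ=K'Z'+K''Z''$.

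*Step 1: splitting the keys.* For each $K'$, apply Lemma 1 with $t=\nu^2$ to the indicator of the slice of $\mathcal K$. On a piece, $K''=W_i+T^{-1}W$ with $|\det T|\le D_0:=(12/\nu^2)^{4/m}$. After rotating $W$, we may assume that $T$ has orthogonal rows, of lengths $t_j\ge1$.

Round the entries of $T$ to multiples of $1/\rho$, obtaining $\tilde T$. Then $\|\tilde TT^{-1}-I\|\le1/2$. Give the piece the label

$$(\tilde T,\ \lfloor\tilde TK'\rfloor,\ \lfloor\tilde TW_i\rfloor).$$

If $e_j=\lceil\log_2t_j\rceil$, row $j$ of the label takes at most $(7\rho2^{e_j})^{3m}$ values. There are at most $4^\rho D_0$ possible vectors $(e_j)$. So the number of labels is at most $\Lambda D_0^{4m}\le\Lambda\nu^{-32}$.

For each label, take Lebesgue measure on the keys with that label. Its $K'$-marginal has density at most $6$. Apply Lemma 1 to one sixth of this density, with $t=\nu^{34}$.

The two rounds discard at most a fraction $\Lambda\nu$ of $\mathcal K$. The rest is partitioned into components, each specified by a label and a piece of the second round. From now on, $K$ is uniform on one component. Then:

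- $\bar K:=K'-E[K']$ equals $T_1^{-1}$ times a regular matrix, where $T_1$ is expanding and $|\det T_1|\le\nu^{-140/m}$.
- Given $K'$, the law of $K''$ is a mixture of whole pieces of the first round, all with the same label.

Let $v=|\det\tilde T|^{-2p}$ and $\mathcal B=\{x:|\tilde Tx|\le n^2\}$, a symmetric convex set of volume at most $\Lambda v$. Since the label is fixed, $\bar KZ'\in\mathcal B$ and $Y:=K''Z''\in y_0+\mathcal B$. Here $y_0$ depends only on $Z''$ and the component.

*Step 2: decoupling $Y$ from $K'$.* Let $\psi$ be the density of $Y$ given $(K',Z'')$. The matrix $Z''^T$ is regular, so Lemma 2 and convexity give $E\psi(Y)=E\int\psi^2\le\Lambda/v$. Hence $\psi(Y)\le\tau^{-1/4}/v$ except with probability $\Lambda\tau^{1/4}$.

Suppressing $Z''$, put

$$\tilde h(Z',x)=h(Z,\,x+E[K']Z'),\qquad\Phi(K',y)=\int E_{Z'}\tilde h(Z',\bar KZ'+y+U)\,d\omega(U).$$

The average to be bounded is at most

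$$E\|\Phi(K',Y)\|_1\le\Lambda\tau^{1/4}+\frac{\tau^{-1/4}}v\,E\int_{y_0+\mathcal B}\|\Phi(K',y)\|_1\,dy. \tag{3}$$

*Step 3: splitting $h$.* Fix $Z''$. For each $x$, apply the transposed form of Lemma 1, with $t=\nu^2$, to the positive and negative parts of every coordinate of $\tilde h(\cdot,x)$ on the unit ball.

Under the law of $Z'$, the remainders have total weight at most $\Lambda S\nu^2\le\Lambda\nu$. For each $U$, only $x\in y_0+U+2\mathcal B$ is relevant. So the remainders contribute at most $\Lambda\nu v$ to the integral in (3).

The pieces have weights $w_i(x)$ with $\sum_iw_i(x)\le1$, where the sum runs over all coordinates. On piece $i$ we have $Z'=Z_i+W^TR_i^{-1}$, with $W$ regular, $R_i$ expanding and $|\det R_i|\le\nu^{-12/m}$. The pieces depend on $x$ but not on $K'$.

Let $q_i$ be the density of $\bar KZ'$ on piece $i$, given $K'$. It vanishes outside $\mathcal B$. By Lemma 2 and a change of variables, every fixed shift $H$ satisfies

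$$E_{K'}\|q_i(\cdot+H)-q_i\|_{L^1}\le\Lambda|T_1HR_i|. \tag{4}$$

For almost every $y$, the pieces contribute $\int\sum_i\pm w_i(x)q_i(x-y)\,dx$ to the corresponding coordinate of $E_{Z'}\tilde h(Z',\bar KZ'+y)$. This follows by integrating against a test function of $y$. Their contribution to the integral in (3) is thus at most

$$\int\sum_iw_i(x)\int_{y_0+\mathcal B}\Big|\int q_i(x-y-U)\,d\omega(U)\Big|\,dy\,dx. \tag{5}$$

*Step 4: cancellation.* The singular values of $\tilde T$ that exceed one have product at most $2^\rho D_0\le\nu^{-12/m}$. For $\tilde T$, $T_1$ and $R_i$ together, the corresponding product is at most $\nu^{-164/m}\le\tau^{-p/4}$. So at most $p$ of their singular values exceed $\tau^{-1/4}$.

Choose orthogonal projections $P$ and $P_i$ that remove these singular directions. Their coranks sum to at most $p$, and

$$\|\tilde TP\|,\ \|T_1P\|,\ \|P_iR_i\|\le\tau^{-1/4}.$$

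Every matrix of the form $\Xi-P\Xi P_i$ has rank at most $p$. Hence the image of $\omega$ under $U\mapsto U-PUP_i$ has zero Fourier transform, and is the zero measure. In (5) we may therefore replace $q_i(x-y-U)$ by

$$q_i(x-y-U)-q_i(x-y-U+PUP_i).$$

Since $PUP_i\in\mathcal B$, this difference vanishes unless $x\in y_0+U+3\mathcal B$. That set has volume at most $\Lambda v$ and does not depend on $K'$. Moreover, $|T_1PUP_iR_i|\le\tau^{1/2}$.

Move the absolute value inside, integrate over $y$, and apply (4). The expectation of (5) is at most $\Lambda v\tau^{1/2}$. Hence (3) is at most $\Lambda\tau^{1/4}$, as required. $\square$

## 4. The Rank Reduction Formula

Put $L=\lceil n^{5/2}\rceil$ and $\zeta=2^{-L^2/2}$. Note that $\Lambda\le2^L$. We first need a smoothing kernel whose error is far smaller than the reciprocal of its size.

**Lemma 4** (Smoothing)**.** *For $p\le d\le n$ there is a smooth signed density $\sigma_d$ on $d\times d$ matrices, supported in $\{\|G-I\|\le1/(2n)\}$, with the following properties.*

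1. *Every partial derivative of order $0\le l\le n^2$ has $L^1$ norm at most $2^{(l+2)L}$.*
2. *If $J\in\mathbb R^{d\times p}$ has singular values in $[1/2,2]$, the image of $\sigma_d$ under $G\mapsto GJ$ has a density bounded by $2^{(dp+2)L}$.*
3. *Let $f(G)=E\,\Psi(Gg_1,\dots,Gg_N)$, where $N\le2^n$, the $g_t$ are independent standard Gaussians, and $\Psi$ is measurable with values in stochastic matrices. Then $\|\int f\sigma_d-f(I)\|_*\le\zeta$.*

*Proof.* Let $X$ have independent entries with density proportional to $\exp(-1/(1-n^2x^2))$ on $(-1/n,1/n)$. Then $\|X\|\le1$. The density of $X$ and its derivatives of order at most $n^2$ are bounded by $\Lambda$. With $\eta=2^{-L}$, define

$$\sigma_d=\sum_{i=1}^L(-1)^{i-1}\binom Li\,\mathrm{law}(I+i\eta X).$$

The first two properties follow by scaling.

For the third, fix $X$. The joint density of the $N$ vectors $(I+tX)g_1,\dots,(I+tX)g_N$ extends holomorphically to complex $|t|\le1/(CNn)$. By the Gaussian integral, its $L^1$ norm there is $\exp(O(Nn|t|))$, which is at most $2$ for large $C$. Cauchy's estimate bounds the $L$th derivative of $t\mapsto f(I+tX)$ on $[0,L\eta]$ by $2\,L!\,(2CNn)^L$.

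The error is an average of $L$th finite differences with step $\eta$. It is therefore at most $2\,L!\,(2CNn\eta)^L\le\zeta$. $\square$

Identity (6) below is a case of Radon inversion on Grassmannians (Grinberg & Rubin, 2004). We include a derivation.

**Lemma 5** (Rank reduction)**.** *Let $\omega_+$ be the signed law of $OG$, where $O$ is Haar distributed on the orthogonal group $O(\rho)$ and $G$ independently has signed density $\sigma_\rho$. There is a signed measure $\omega_-$ whose Fourier transform equals that of $\omega_+$ at every matrix of rank at most $p$. It is supported on matrices of rank $p$ whose nonzero singular values are within $1/(2n)$ of one. Both measures have total variation at most $2^{CLp^2}$.*

*Proof.* Let $\Theta$ have rank at most $p$, and let the $p$ orthonormal columns of $Y$ span a space containing its range. Let $O'$ be another Haar matrix. For any $H$, the expectation $E\,e^{i\langle\Theta,HO'\rangle}$ is a continuous function $\psi(Y^THH^TY)$. For a positive definite $p\times p$ matrix $Q$, put

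$$\varphi(Q)=E\,e^{i\langle\Theta,\;O\,\mathrm{diag}(Q^{1/2},0)\,O'\rangle}=E\,\psi(XQX^T),$$

where $X$ is distributed as a $p\times p$ corner of $O$. Such a corner has density proportional to $\det(I-X^TX)^{(\rho-2p-1)/2}$ on $\{\|X\|<1\}$ (Eaton, 1989, Chapter 7). Since $\rho=2p+1$, it is uniform on this set.

Taking polar coordinates of $XQ^{1/2}$, we obtain

$$(\det Q)^{p/2}\varphi(Q)=\frac{\Gamma_p(p+\frac12)}{\Gamma_p(\frac p2)\Gamma_p(\frac{p+1}2)}\int_{0\prec Q'\prec Q}\bar\psi(Q')(\det Q')^{-1/2}dQ'.$$

Here $\bar\psi$ is the average of $\psi$ over orthogonal conjugations, and $\Gamma_p$ is the multivariate gamma function (Muirhead, 1982, Section 2.1).

Let $\partial$ be the matrix with entries $\frac{1+1_{i=j}}2\,\partial/\partial Q_{ij}$. The indicator of the positive definite cone has Laplace transform $\Gamma_p(\frac{p+1}2)\det(\cdot)^{-(p+1)/2}$. Since $p$ is odd, $(\det\partial)^{(p+1)/2}$ is a differential operator, and it maps this indicator to $\Gamma_p(\frac{p+1}2)$ times a point mass at zero. The integral above is a convolution with that indicator. Hence

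$$\mathcal D\varphi:=\frac{\Gamma_p(\frac p2)}{\Gamma_p(p+\frac12)}(\det\partial)^{\frac{p+1}2}\big[(\det Q)^{p/2}\varphi(Q)\big]_{Q=I}=\psi(I)=E\,e^{i\langle\Theta,O\rangle}. \tag{6}$$

Define $\omega_-$ by applying $\mathcal D$ to the signed law of $O\,\mathrm{diag}(Q^{1/2},0)\,O'G$. Applying (6) to $\Theta G^T$ shows that the Fourier transforms agree.

To see that $\omega_-$ is a measure, write the last matrix as $O\,\mathrm{diag}(I,0)\,O'M_QG$, with $M_Q=O'^T\mathrm{diag}(Q^{1/2},I)\,O'$. Then $\mathcal D$ acts only on the smooth density $\sigma_\rho(M_Q^{-1}\cdot)(\det M_Q)^{-\rho}$. At $Q=I$, the result is a combination of derivatives of $\sigma_\rho$ of order at most $p^2$, with coefficients of total size at most $\Lambda$. Lemma 4 gives the claims on support and total variation. $\square$

## 5. The Doubling Argument

*Proof of Theorem 2.* Let $\mathcal I$ be a window of consecutive steps and $F$ a $d_j\times d_j$ matrix. Let $\Pi^j_{\mathcal I}(F)$ be the algorithm's transition matrix over $\mathcal I$ when the inputs are $\mathcal E^j(F)g_t$. It depends on $K_1,\dots,K_j$. It depends on $F$ only through $FF^T$, so a matrix with fewer columns may be padded with zeros. The norm $\|\cdot\|_*$ is submultiplicative and equals one on stochastic matrices.

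We write $\Upsilon$ for bounds of the form $2^{CLpn}$, with $C$ independent of $j$. For $j=0,\dots,\ell$ we construct:

- a signed measure $\beta_j$, of total variation at most $\Upsilon$, on $d_j\times p$ matrices with singular values in $[1/2,2]$;
- for each window of length $2^j$, a function $\Psi_{\mathcal I}$ with values in stochastic matrices, which may depend on $K_1,\dots,K_j$.

They satisfy, for every such window and every fixed $F$ with $\|F\|\le4$,

$$E\Big\|\Pi^j_{\mathcal I}(F)-\int\Psi_{\mathcal I}(FJ)\,d\beta_j(J)\Big\|_*\le e_j, \tag{7}$$

where $e_0=0$ and $e_{j+1}\le\Upsilon(e_j+\zeta+\tau^{1/8})$. The maximum over starting states is inside the expectation. Thus (7) allows the starting state to contain arbitrary information about the keys.

For $j=0$, let $J$ be a uniformly random orthonormal $p$-frame. Its first column times an independent $\chi_n$ variable is standard Gaussian. So (7) holds without error.

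Suppose that (7) holds for some $j<\ell$.

*Step 1: two windows.* Let $\|F\|\le3$. Since $\mathcal E^j(FG)=\mathcal E^j(F)\,\mathrm{diag}(I,G)$, Lemma 4 applies to $G\mapsto\Pi^j_{\mathcal I}(FG)$. Apply (7) at $FG$ and integrate against $\sigma_{d_j}$. Rescaling the argument of $\Psi_{\mathcal I}$ by $6n$, we obtain

$$E\Big\|\Pi^j_{\mathcal I}(F)-\int_{|J|\le1/2}a(J)\Psi_{\mathcal I}(FJ)\,dJ\Big\|_*\le\Upsilon(e_j+\zeta),\qquad|a|\le\Upsilon. \tag{8}$$

Now let $\mathcal I$ have length $2^{j+1}$, and multiply the approximations (8) for its two halves. Up to expected error $\Upsilon(e_j+\zeta)$, the matrix $\Pi^j_{\mathcal I}(F)$ equals

$$\int_{|J|\le1}\tilde a(J)\tilde\Psi(FJ)\,dJ. \tag{9}$$

Here $J$ has $2p$ columns, $|\tilde a|\le\Upsilon$, and $\tilde\Psi$ takes stochastic values.

*Step 2: the next mask.* Let $F'$ be a $d_{j+1}\times d_{j+1}$ matrix with $\|F'\|\le8$. Write $F'=(F_b,F_c)$, where $F_b$ has $\rho$ columns. We claim that

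$$E\Big\|\int\Pi^{j+1}_{\mathcal I}(F_bH,F_c)\,d(\omega_+-\omega_-)(H)\Big\|_*\le\Upsilon(e_j+\zeta+\tau^{1/8}). \tag{10}$$

The key $K=K_{j+1}$ is independent of the earlier keys, and $F=\mathcal E_K(F_bH,F_c)$ has operator norm at most $3$. So we may substitute (9), at a cost of $\Upsilon(e_j+\zeta)$. Splitting the rows of $J$ into blocks $Z,J_b,J_c$ gives

$$FJ=\begin{pmatrix}Z\\KZ+\varepsilon F_bHJ_b+\varepsilon F_cJ_c\end{pmatrix}.$$

Choose an orthonormal basis in which only the first $\rho$ rows of $F_b$ can be nonzero. Fix the remaining rows of $K$, the earlier keys, and $J_b,J_c$. The integrand of (9) then has the form $\Upsilon h(Z,K^\flat Z+U)$ with $\|h\|_*\le1$. Here $K^\flat$ and $U$ are the first $\rho$ rows of $K$ and of $\varepsilon F_bHJ_b$.

We have $|U|\le\tau$. Multiplication by fixed matrices cannot increase rank, so the image of $\omega_+-\omega_-$ under $H\mapsto U$ has zero Fourier transform at all matrices of rank at most $p$. Also $S\le\varepsilon^{-pm/2800}=\nu^{-1/2}$.

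Apply Lemma 3 to this image measure, divided by the bound on its total variation. Then integrate over the variables that were fixed. Since $K$ has density at most $\Lambda$, this proves (10).

*Step 3: back to $p$ columns.* An orthogonal factor $O$ in $F_bO$ does not change the covariance. By Lemma 4, the $\omega_+$ term in (10) is therefore within $\zeta$ of $\Pi^{j+1}_{\mathcal I}(F')$.

In the $\omega_-$ term, write $HH^T=\bar H\bar H^T$, where $\bar H$ has $p$ columns and singular values within $1/(2n)$ of one. Thus (10) expresses $\Pi^{j+1}_{\mathcal I}(F')$ approximately as a signed average of its values at the matrices $(F_b\bar H,F_c)$. These have $p+1$ fewer columns.

Start from $\|F'\|\le4$ and repeat. Since $p+1$ divides $d_{j+1}-p$, exactly $p$ columns remain after at most $n/p$ repetitions. Every partial product of the right factors has singular values in $[1/2,2]$, so (10) remains applicable throughout.

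Let $\beta_{j+1}$ be the signed law of the full product, and take $\Psi_{\mathcal I}=\Pi^{j+1}_{\mathcal I}$. The total variation of $\beta_{j+1}$ is at most $(2^{CLp^2})^{n/p}=2^{CLpn}$, regardless of $\beta_j$. The accumulated error is at most $\Upsilon(e_j+\zeta+\tau^{1/8})$. This completes the induction.

Since $\ell p\le n$ and $\varepsilon\le2^{-n^5}$, we conclude that

$$e_\ell\le2^{CLn^2}(\zeta+\tau^{1/8})\le2^{-n^5/20}.$$

*Step 4: the last mask.* Apply (8), which follows from (7) for $j=\ell$ as well, to the window of all $2^\ell$ steps and to $F=\mathcal E_K(F_0)$, where $K=K_{\ell+1}$.

Split $J$ into $Z\in\mathbb R^{2m\times p}$ and $J'\in\mathbb R^{p\times p}$. For almost every $Z$, the pseudoinverse satisfies $Z^+Z=I$. Hence

$$FJ=\begin{pmatrix}Z\\(K+\varepsilon F_0J'Z^+)Z\end{pmatrix}.$$

Shifting the uniform law of $K$ by a matrix $H$ changes it by at most $n^2|H|$ in total variation. Also $\int_{|Z|\le1}\|Z^+\|\,dZ\le\Lambda$, by comparison with a Gaussian matrix, for which $E|Z^+|^2=p/(2m-p-1)$.

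After averaging over the keys, the transition matrix is therefore within $\Upsilon(e_\ell+\zeta+\varepsilon)\le2^{-n}$, in $\|\cdot\|_*$, of a matrix that does not depend on $F_0$. The initial state is independent of the keys, so the theorem follows. $\square$
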